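# Generic Feedback Suffices: Sample-Efficient Learning of POMDPs with Worst-Case Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial sample guarantees for partially observable reinforcement learning usually assume that the dynamics are observable, decodable or well-conditioned. This paper shows that these assumptions can be dropped once the *feedback* is generic.

Fix any POMDP in which every reachable state can be reached with non-negligible probability. We prove that it is learnable from *polynomially* many episodes for all but a small fraction of the reward functions in any small neighborhood. The transition and emission kernels are worst-case and are not perturbed. The randomness consists of the $SA$ mean rewards, which are drawn once and reused at every step. The same guarantee holds with worst-case transitions when the rewards are arbitrary functions of the observations and the sensor at each step is slightly perturbed, even if the sensor is binary. These problems need not be well-conditioned predictive state representations (PSRs), and we learn them by a new algorithm, Probe-and-Splice.

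We also treat transitions with no reachability assumption. There, a perturbed sensor with $O\ge 3$ outcomes turns every POMDP into a well-conditioned PSR. The resulting sample complexity is always quasi-polynomial, and it is polynomial when $O\ge S^{\Omega(1)}$.

## 1 Introduction

In many control problems an agent must act on measurements that say little about the state of the world. The standard model is the partially observable Markov decision process (POMDP). Learning a POMDP can take a number of episodes exponential in the horizon, even with two states per step [17]. The hard instance is a combination lock: one action sequence is rewarded, and partial progress leaves no trace in the feedback.

The main response has been to restrict the dynamics. Liu, Netrapalli, Szepesvári and Jin [20] showed that Optimistic MLE (OMLE) learns every *well-conditioned PSR*, a class that contains observable and decodable POMDPs. Roughly, it asks for a few known action sequences that expose everything relevant about the hidden state. This is demanding when there are many states and few observations.

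This paper asks whether hardness is a property of the dynamics, or whether it also needs feedback that is finely tuned to them. Three challenges arise.

**Challenge 1: One noisy bit does not reveal a state.** A generic reward or binary sensor measures one linear functional of an $S$-dimensional belief. The resulting process can remain superpolynomially ill-conditioned (Proposition 4.3).

**Challenge 2: There is no fresh randomness.** The feedback is drawn once, and every experiment the learner chooses depends on that draw. Guarantees for a fixed experiment therefore do not apply.

**Challenge 3: Errors compound.** Each inference from feedback to hidden dynamics loses a polynomial factor in accuracy. Paying this factor at every step gives an exponential bound.

### 1.1 Overview of our results

Let $S,A,O,H$ be the numbers of states, actions, observations and steps.

- **Generic rewards (Theorem 4.2).** Take any dynamics with reachability $\rho$, and draw the mean rewards with density at most $\phi$. Except with probability $\beta$ over this draw, an $\epsilon$-optimal policy is learned from
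$$\mathrm{poly}(S,A,O,H)\cdot\big(\epsilon^{-2}+\rho^{-4}(\phi/\beta)^8\big)$$
episodes. For time-homogeneous POMDPs, it is enough that every state has initial probability at least $\rho$. In that case the kernels are completely unrestricted.
- **Generic sensors (Theorem 4.2).** The same bound holds in the feedback model of [20], with a perturbed sensor at each step and unperturbed transitions.
- **No reachability (Theorem 5.1).** For arbitrary transitions and $O\ge3$, a sensor perturbation of size $\sigma$ lets OMLE learn with $(SAOH/\sigma\beta)^{\mathcal O(1+\log S/\log O)}\epsilon^{-2}$ episodes, up to logarithms.

As in [20], these results concern sample complexity and not computation.

### 1.2 Technical contribution

- **A quantitative Flanders lemma.** Flanders [9] observed that if a matr has maximal rank in a linear space of matrices, then every member of the space maps its kernel into its image. Lemma B.1 is a version that holds in arbitrary norms and at all scales. It covers all experiments at once, which resolves Challenge 2.
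- **One operation that uncovers dynamics and reduces error.** The correlation of two feedback values is bilinear in two unknown vectors. Its mixed derivatives are the entries of the hidden transfer matrix between the two steps. An operation we call *splicing* converts experiments that determine a function into experiments that determine its derivative. Applied to transfer matrices, the same operation squares the error. This resolves Challenges 1 and 3. The formula has the form of the tensor-train tangent projector [21], and the squaring is the Richardson iteration used in derandomization [1].
- **Sparsity amplification.** Suppose later observations control all $k$-sparse signed state vectors. We show that one more generic sensor multiplies $k$ by $3(O-1)/4$. The proof combines maximal-volume submatrices [12] with sign-pattern counting [24, 10].

### 1.3 Related works

**Learning POMDPs and PSRs.** Polynomial sample complexity is known for revealing POMDPs [15, 19], decodable POMDPs [8], and stable or well-conditioned PSRs [5, 20, 25]. Chen et al. [6] prove lower bounds in terms of the revealing constant. Golowich, Moitra and Rohatgi [11] learn observable POMDPs in quasi-polynomial time. Lee et al. [18] allow arbitrary dynamics, but show the learner all hidden states after each episode. Reachability is a standard assumption for block MDPs [7]. It does not make POMDPs tractable by itself, since the lock of [17] has $\rho=1$.

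**Smoothed and overcomplete models.** Our notion of genericity comes from smoothed analysis [23], in the bounded-density form of [3]. The closest earlier results concern hidden Markov models, where there is no exploration. Generic models are identifiable from exact moments over logarithmic windows [13]. Sharan et al. [22] and Bhaskara et al. [4] obtain polynomial guarantees with random and perturbed emissions, respectively. Both need sparse, well-conditioned transitions, and [4] needs observation dimension $S^{\Omega(1)}$. We make no such assumptions, and we do not recover latent parameters.

## 2 Preliminaries

**Notation.** We write $[u,v)=\{u,\dots,v-1\}$ and $e_i$ for a coordinate vector. For a linear map $\mathsf P$, let $\overline{\mathsf P}=I-\mathsf P$.

### 2.1 POMDPs

An episode starts at $s_1\sim\mu$. At step $h\le H$ the agent observes $o_h\sim\mathbb O_h(\cdot|s_h)$, takes an action $a_h$, and earns $R_h\in[0,1]$. The next state is $s_{h+1}\sim\mathbb T_{h,a_h}(\cdot|s_h)$, and we set $\mathbb T_{H,a}=I$. Assume $A\ge2$.

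A policy maps observation-action histories to actions, and its value is $V^\pi=\mathbb E_\pi\sum_hR_h$. The learner sees the observations and rewards of the episodes it plays.

Let $M_h(o,a)=\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o|\cdot))$. For a sequence $\tau=(o_k,a_k)_{k\in[u,v)}$, define
$$M(\tau)=M_{v-1}(o_{v-1},a_{v-1})\cdots M_u(o_u,a_u),\qquad M^{ji}_{u,v}(\tau)=e_j^\top M(\tau)e_i .$$
For $\tau$ on $[1,h)$, let $\alpha_h^i(\tau)=e_i^\top M(\tau)\mu$.

### 2.2 Feedback and reachability

We consider two feedback models.

- **Reward model** [16]. Given $(s_h,a_h)$, the reward $R_h$ is drawn independently of everything else, with unknown mean $r(s_h,a_h)$. It may, for example, be Bernoulli. The learner uses rewards, but policies do not take them as input.
- **Sensor model** [20]. The reward $R_h$ is a known function of $o_h$, and $O\ge2$. Policies therefore see all of the feedback.

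**Condition 2.1 ($\rho$-reachability).** One of the following holds.

(i) For every step $h$ and state $i$, $\max_\pi\mathbb P^\pi(s_h=i)$ is either $0$ or at least $\rho$.

(ii) We are in the reward model, the kernels do not depend on the step, and $\mu(i)\ge\rho$ for all $i$.

In case (i), let $\mathcal S_h$ be the set of states reachable at step $h$. In case (ii), let it be the set of all states. In both cases, every transition from $\mathcal S_h$ leads into $\mathcal S_{h+1}$. The learner knows $\rho$ and which case holds, but does not know how to reach any state.

### 2.3 Tests and compressors

For a set of steps $K=\{k_1<\dots<k_n\}$, a *function on $K$* is a real function of $(o_k,a_k)_{k\in K}$. Its norm is
$$\|f\|=\sum_{o_{k_1}}\max_{a_{k_1}}\cdots\sum_{o_{k_n}}\max_{a_{k_n}}|f|=\max_\pi\sum_\tau\pi(\tau)|f(\tau)| .$$
Here $\pi$ ranges over deterministic policies that use only the steps in $K$, and $\pi(\tau)\in\{0,1\}$ indicates whether $\tau$ is consistent with $\pi$. In particular,
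$$\|M^{ji}_{u,v}\|\le1,\qquad \|\alpha^i_h\|=\max_\pi\mathbb P^\pi(s_h=i).$$

A *test* is a convex combination of functions $\pi(\tau)w(\tau)$ with $|w|\le1$. The tests form the unit ball of the dual norm. To execute a test, draw one component, play $\pi$, and weight the outcome by $w(\tau)$.

A *block* of $K$ is a set of consecutive elements of $K$. A *cut* splits $K$ into an initial block and a final block. If $g$ is a function on a block $J$, then $\langle g,f\rangle$ is the function on $K\setminus J$ obtained by summing $gf$ over the variables in $J$. The *rank* of $f$ across a bipartition of $K$ is the rank of the corresponding matrix.

**Definition 2.2 (Compressor).** A compressor of size $n$ on $J$ is a map
$$\mathsf Pf=\sum_{i\le n}c_i\otimes\langle g_i,f\rangle,$$
where the $g_i$ are tests on $J$ and the $c_i$ are functions on $J$ with $\|c_i\|\le1$. It acts on functions on any $K$ that has $J$ as a block.

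If $\mathsf Pf\approx f$ and $J=K$, then $n$ experiments determine $f$ under all policies. The identity on a single step is a compressor of size $OA$. Compressors on disjoint blocks commute. The product of compressors on adjacent blocks is a compressor on their union, and the sizes multiply.

**Lemma 2.3.** Let $J$ be a block of $K$.

(a) If $c$ is a function on $J$ and $f$ is a function on $K\setminus J$, then $\|c\otimes f\|=\|c\|\|f\|$.

(b) If $g$ is a test on $J$, then $\|\langle g,f\rangle\|\le\|f\|$. Hence a compressor of size $n$ has operator norm at most $n$.

(c) Every $n$-dimensional space of functions on $J$ is fixed pointwise by some compressor of size $n$.

(d) If $f$ has rank at most $S$ across a cut, then $\|f\|\le S\max_{x,y}|\langle x\otimes y,f\rangle|$. The maximum is over tests $x,y$ on the two sides.

## 3 Probe-and-Splice

This section presents the algorithm and a deterministic condition under which it succeeds. The proofs are in Appendix A.

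### 3.1 Algorithm

**Probing.** Fix steps $h,t$ with $h+2\le t\le H$, an action $a$, and an action $a^+\ne a$. A probe plays $a$ at step $h$ and $a^+$ at step $t$, and records one number.

- In the reward model it records $R_hR_t$. Put $p=r(\cdot,a)$ and $q=r(\cdot,a^+)$.
- In the sensor model it records $\mathbf 1\{o_h=o_t=1\}$. Put $p=\mathbb O_h(1|\cdot)$ and $q=\mathbb O_t(1|\cdot)$.

The *signal* of the probe is the following function on $[1,h)\cup[h+1,t)$:
$$F_{h,t,a}(\tau,\tau')=q^\top M(\tau')\,\mathbb T_{h,a}\,\mathrm{diag}(p)\,M(\tau)\mu. \tag{1}$$
Executing a test $g$ together with the probe gives an unbiased estimate of $\langle g,F_{h,t,a}\rangle$ that lies in $[-1,1]$.

In the same way we can estimate inner products of tests with the functions
$$P=\mathbb P(o_{1:H}|a_{1:H}),\qquad U_h=\mathbb P(o_{1:h}|a_{1:h})\,\mathbb E[R_h\mid o_{1:h},a_{1:h}].$$
These determine all values, since $V^\pi=\sum_h\langle\pi,U_h\rangle$ for deterministic $\pi$.

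**Splicing.** Let $\mathsf P=(\mathsf P_J)$ be a family of compressors indexed by intervals. On an empty interval every compressor is the identity. Define a new family by
$$(\mathrm{Sp}\,\mathsf P)_{[u,v)}=\sum_{k=u}^{v-1}\mathsf P_{[u,k)}\mathsf P_{[k+1,v)}-\sum_{k=u+1}^{v-1}\mathsf P_{[u,k)}\mathsf P_{[k,v)} . \tag{2}$$
This uses only proper subintervals of $[u,v)$. If their compressors have size at most $n$, then (2) has size at most $2HOAn^2$.

**Parameters.** The input is $(\epsilon,\delta,\rho,\Lambda)$. Set
$$n_0=AS^2,\quad n_1=2HOAn_0^2,\quad D=2H(OA)^2n_1^2,\quad N=2HOAD^2,\quad C_0=64H^2S^2n_0^2n_1,$$
$$\eta=\min\Big\{\frac{\epsilon}{2H},\ \frac{\rho^2}{8NHS^4C_0^2\Lambda^4}\Big\}.$$

The routine $\mathrm{Est}(\mathsf P,f)$ takes a compressor of size at most $N^2$ on the whole domain of $f$. It estimates each $\langle g_i,f\rangle$ to within $\eta/(2N^2)$ from fresh episodes, and returns the corresponding combination of the $c_i$. The result is within $\eta/2$ of $\mathsf Pf$.

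**Algorithm 1 (Probe-and-Splice).** The algorithm builds a family $\mathsf C$. We write $\mathsf N=\mathrm{Sp}\,\mathsf C$.

1. Set $\mathsf C_J=I$ on intervals of length one.
2. For $t=3,\dots,H$, and then for $h=t-2,\dots,1$, define $\mathsf C_{[h,t)}$ as follows. If Condition 2.1(ii) is used and $h>1$, translate $\mathsf C_{[1,t-h+1)}$ in time. Otherwise:
   - **Probe.** For each action $a$, let $\hat F_a=\mathrm{Est}(\mathsf N_{[1,h)}\mathsf N_{[h+1,t)},F_{h,t,a})$.
   - **Compress.** For each nonempty interval $J\subseteq[h+1,t)$, let $\tilde F_{a,J}$ be a function nearest to $\hat F_a$ among those of rank at most $S^2$ across $J$ and its complement. By Lemma 2.3(c), choose a compressor $\mathsf D_J$ on $J$, of size at most $n_0$, that fixes $\tilde F_{a,J}$ for every $a$.
   - **Splice.** Set $\mathsf C_{[h,t)}=(\mathrm{Sp}\,\mathrm{Sp}\,\mathsf D)_{[h+1,t)}$, extended by the identity on step $h$.
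3. Compute $\hat U_h=\mathrm{Est}(\mathsf N_{[1,h)},U_h)$ for $h\le H$, and $\hat P=\mathrm{Est}(\mathsf N_{[1,H)},P)$. Each compressor is extended by the identity on the last step.
4. Output $\hat P$ and a deterministic policy maximizing $\sum_h\langle\pi,\hat U_h\rangle$.

Every $\mathsf C_J$ has size at most $D$, and every $\mathsf N_J$ has size at most $N$. Sizes do not grow across iterations, because the compression step resets them to $n_0$.

### 3.2 Theoretical guarantees

Call a pair $(f,f')$ of functions on $K$ *$\Lambda$-regular* if, for every cut with nonempty sides and all tests $x,y$ on those sides,
$$|\langle x\otimes y,f'\rangle|\le\Lambda\max\{\|\langle x,f\rangle\|,\ \|\langle y,f\rangle\|\}. \tag{3}$$
In words, if $f$ barely responds to $x$ and barely responds to $y$, then $f'$ barely responds to their concatenation.

**Condition 3.1 ($\Lambda$-regular feedback).** For every signal $F$ and all states $i,j$, the pairs
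$$(F,\ \partial_{q_j}F)\qquad\text{and}\qquad(\partial_{q_j}F,\ \partial_{p_i}\partial_{q_j}F)$$
are $\Lambda$-regular. The derivatives are taken in formula (1).

This condition does not require any belief to be identifiable. It constrains only experiments that are invisible from both sides of a cut.

**Theorem 3.2.** Suppose Conditions 2.1 and 3.1 hold. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-optimal policy and a function $\hat P$ with $\|\hat P-P\|\le\epsilon$. The number of episodes is at most
$$\mathrm{poly}(S,A,O,H)\,\big(\epsilon^{-2}+\Lambda^8\rho^{-4}\big)\log(2/\delta).$$

## 4 POMDPs with Generic Feedback

This section shows that Condition 3.1 holds for all dynamics and most feedback. The proofs are in Appendix B.

### 4.1 Theoretical results

Fix $\mu$ and $\mathbb T$. We call the feedback *$\phi$-generic* in either of two cases.

- **Generic rewards.** In the reward model, $\mathbb O$ is also fixed. Each $r(i,a)$ has conditional density at most $\phi$, given the other entries of $r$.
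- **Generic sensors.** In the sensor model, each $\mathbb O_h(1|i)$ has conditional density at most $\phi$, given all columns $\mathbb O_{h'}(\cdot|i')$ with $(h',i')\ne(h,i)$.

For example, take any $\bar r$ and let $r=(1-\sigma)\bar r+\sigma u$, with $u$ uniform on $[0,1]^{S\times A}$. This is $(1/\sigma)$-generic, and it changes every value by at most $H\sigma$.

Similarly, a *$\sigma$-perturbed sensor* has columns $(1-\sigma)\bar{\mathbb O}_h(\cdot|i)+\sigma u_{h,i}$. Here $\bar{\mathbb O}$ is arbitrary, and the $u_{h,i}$ are independent and uniform on the simplex. Such a sensor is $(O/\sigma)$-generic.

**Lemma 4.1.** For any dynamics, $\phi$-generic feedback satisfies Condition 3.1 with $\Lambda=80H^3AS^9\phi/\beta$, except with probability $\beta$.

Combining this lemma with Theorem 3.2 gives our main result.

**Theorem 4.2.** Suppose Condition 2.1 holds and the feedback is $\phi$-generic. Except with probability $\beta$ over the feedback, the following holds for all $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy and a function $\hat P$ with $\|\hat P-P\|\le\epsilon$, using at most
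$$\mathrm{poly}(S,A,O,H)\,\big(\epsilon^{-2}+\rho^{-4}(\phi/\beta)^8\big)\log(2/\delta)$$
episodes.

The coefficient of $\epsilon^{-2}$ does not depend on $\rho$, $\phi$ or $\beta$. Moreover, $\hat P$ allows planning for every reward that is a function of the trajectory. So one generic task provides enough data to solve all such tasks, including adversarial ones.

Some polynomial dependence on $\phi$ is necessary. With Bernoulli rewards, $T$ episodes of a $\sigma$-perturbed lock can be coupled with $T$ episodes of the original lock, except with probability $TH\sigma$.

### 4.2 Comparison with well-conditioned PSRs

We recall the definition from [20]. A PSR has sets $\mathcal Q_h$ of futures, called core tests, and operators $\psi_0,\mathbf M_h(o,a),\varphi_H(o,a)$. The vector $\mathbf M_h\cdots\mathbf M_1\psi_0$ lists the joint probabilities of a history with the core tests, and $P=\varphi_H^\top\mathbf M_{H-1}\cdots\mathbf M_1\psi_0$.

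The PSR is *$\gamma$-well-conditioned* if, for every step $h$, every policy $\pi$ on later steps and every vector $x$,
$$\sum_\omega\pi(\omega)|\mathbf m(\omega)^\top x|\le\gamma^{-1}\|x\|_1 \tag{4}$$
holds in both of the following cases:

- $\omega$ ranges over complete futures, and $\mathbf m(\omega)^\top=\varphi_H^\top\mathbf M_{H-1}\cdots\mathbf M_{h+1}$;
- $\omega$ ranges over a pair $(o,a)$ followed by a member of $\mathcal Q_{h+1}$, and $\mathbf m(\omega)^\top$ is the corresponding row of $\mathbf M_{h+1}(o,a)$.

Suppose the core tests are known and use at most $Q$ action sequences per step. Then OMLE learns such a PSR of rank at most $S$ with
$$\mathrm{poly}(S,\gamma^{-1},Q,O,A,H,\log(1/\epsilon\delta))\,\epsilon^{-2} \tag{5}$$
episodes [20, Section 4.3.1]. The next proposition shows that Theorem 4.2 does not follow from this bound.

**Proposition 4.3.** Fix $c>0$ and let $n$ be a large power of two. There is a family of POMDPs with $S=n+1$, $A=O=2$, $H\le2n$ and $\rho=1$ with the following property. For any choice of at most $n^c$ core action sequences per step, some member requires
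$$\gamma^{-1}\ge n^{\Omega(\log n/\log\log n)}$$
after every perturbation of its emission probabilities by at most $1/n$.

## 5 Beyond Reachability

We now remove all assumptions on the transitions and the initial distribution. The proof is in Appendix C.

**Theorem 5.1.** Let $S\ge2$, $O\ge3$ and
$$m=\Big\lceil\frac{\log S}{\log(3(O-1)/4)}\Big\rceil .$$
Take any POMDP with a $\sigma$-perturbed sensor. Except with probability $\beta$, it is a $\gamma$-well-conditioned PSR of rank at most $S$, with
$$\gamma^{-1}\le(SAOH/\sigma\beta)^{\mathcal O(m)}.$$
Its core tests are all futures of length $m$, truncated at the horizon. Consequently, OMLE finds an $\epsilon$-optimal policy with $(SAOH/\sigma\beta)^{\mathcal O(m)}\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon\delta)$ episodes.

For inverse-polynomial $\sigma$ and $\beta$, this is polynomial whenever $O\ge S^{\Omega(1)}$, and quasi-polynomial otherwise.

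The POMDP need not be $m$-step observable, because a transition may merge states before the sensor separates them. The proof shows that $m$ observations control the part of a belief that survives for $m$ steps.

## 6 Conclusion

Among reachable POMDPs, exponential sample complexity requires feedback that is tuned to the dynamics. A generic reward or sensor removes it, with the transitions left as they are.

Two statistical questions remain open. The first is whether Theorem 4.2 holds without reachability. For that case we prove only Theorem 5.1, which needs $O\ge 3$ and is quasi-polynomial for small $O$. The second is the sensor model with a single perturbed sensor shared by all steps. Our time-homogeneous result uses a reward that is not an input to the policy. We have not optimized the polynomial factors, which are large.

## A Proofs for Probe-and-Splice

### A.1 Proof of Lemma 2.3

Evaluate the nested norm from the last step to the first.

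For (a), the steps after $J$ act only on $f$. The steps in $J$ then contribute the factor $\|c\|$.

For (b), apply the triangle inequality on the steps after $J$, duality on $J$, and monotonicity on the steps before $J$. The bound on compressors then follows from (a).

For (c), Auerbach's lemma [14] gives a basis of unit vectors $c_i$ whose coordinate functionals have norm one. Extend these functionals to tests $g_i$ by the Hahn–Banach theorem.

For (d), apply (c) to the span of the slices of $f$ on the initial block. This gives $f=\sum_{i\le S}c_i\otimes\langle g_i,f\rangle$. Now use (a) and duality. ∎

### A.2 Two properties of splicing

Substituting $\mathsf P=I-\overline{\mathsf P}$ in (2), the constant terms sum to $I$. The terms linear in $\overline{\mathsf P}$ cancel, because $\overline{\mathsf P}_\emptyset=0$. Therefore
$$I-(\mathrm{Sp}\,\mathsf P)_{[u,v)}=\sum_{k=u+1}^{v-1}\overline{\mathsf P}_{[u,k)}\big(\overline{\mathsf P}_{[k,v)}-\overline{\mathsf P}_{[k+1,v)}\big). \tag{6}$$

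**Lemma A.1 (Transfer).** Let $(f,f')$ be a $\Lambda$-regular pair on $K$, and suppose $f'$ has rank at most $S$ across every cut. Let $W\subseteq K$ be an interval. Suppose that for every interval $J\subseteq W$, the compressor $\mathsf P_J$ has size at most $n$ and $\|\overline{\mathsf P}_Jf\|\le\nu$. Then for every interval $J\subseteq W$,
$$\|(I-(\mathrm{Sp}\,\mathsf P)_J)f'\|\le4HSn\Lambda\nu .$$

*Proof.* Identity (6) has at most $2H$ terms $\overline{\mathsf L}\,\overline{\mathsf R}$. In each one, $\mathsf L$ and $\mathsf R$ are members of the family that act on opposite sides of the cut before step $k$.

Let $x,y$ be tests on the two sides, and put $\bar x=\overline{\mathsf L}^\top x$ and $\bar y=\overline{\mathsf R}^\top y$. By Lemma 2.3(b), both $\bar x/(n+1)$ and $\bar y/(n+1)$ are tests. Also
$$\|\langle\bar x,f\rangle\|=\|\langle x,\overline{\mathsf L}f\rangle\|\le\nu,\qquad\|\langle\bar y,f\rangle\|=\|\langle y,\overline{\mathsf R}f\rangle\|\le\nu.$$
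Applying (3) to the two rescaled tests gives
$$|\langle x\otimes y,\overline{\mathsf L}\,\overline{\mathsf R}f'\rangle|=|\langle\bar x\otimes\bar y,f'\rangle|\le(n+1)\Lambda\nu .$$
The function $\overline{\mathsf L}\,\overline{\mathsf R}f'$ has rank at most $S$ across this cut. By Lemma 2.3(d), its norm is at most $2Sn\Lambda\nu$. Summing over the terms proves the lemma. ∎

Call a compressor $\mathsf P$ on $[u,v)$ *$\lambda$-accurate* if $\|\overline{\mathsf P}M^{ji}_{u,v}\|\le\lambda$ for all $i\in\mathcal S_u$ and all $j$.

**Lemma A.2 (Squaring).** If $\mathsf C_J$ is $\lambda$-accurate for every proper subinterval $J$ of $[u,v)$, then $(\mathrm{Sp}\,\mathsf C)_{[u,v)}$ is $2HS^2\lambda^2$-accurate.

*Proof.* Fix $i\in\mathcal S_u$ and a state $j$. Paths from $i$ stay in the sets $\mathcal S_k$. Hence the terms of (6), applied to $M^{ji}_{u,v}$, are
$$\sum_{l\in\mathcal S_k}\overline{\mathsf C}M^{li}_{u,k}\otimes\overline{\mathsf C}M^{jl}_{k,v}\qquad\text{and}\qquad\sum_{l\in\mathcal S_k,\ l'\in\mathcal S_{k+1}}\overline{\mathsf C}M^{li}_{u,k}\otimes M^{l'l}_{k,k+1}\otimes\overline{\mathsf C}M^{jl'}_{k+1,v}.$$
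Here each $\overline{\mathsf C}$ is taken on the interval of its argument. By Lemma 2.3(a), these terms have norm at most $S\lambda^2$ and $S^2\lambda^2$, respectively. Sum over $k$. ∎

### A.3 Proof of Theorem 3.2

The algorithm makes $E=\mathcal O(H^2AN^2)$ estimates, and each test is chosen before its episodes are played. Use $\lceil8N^4\eta^{-2}\log(2E/\delta)\rceil$ episodes per estimate. By Hoeffding's inequality and a union bound, all estimates have the required accuracy with probability at least $1-\delta$. The total number of episodes is as claimed. We work on this event.

Put $\lambda=C_0\Lambda^2\eta/\rho$ and $\kappa=2HS^2\lambda^2$. The choice of $\eta$ gives
$$2NS^2\kappa\le\eta/2. \tag{7}$$

We prove that every $\mathsf C_J$ is $\lambda$-accurate, by induction in the order of construction. This is clear for intervals of length one. In case (ii), translation preserves accuracy. It remains to consider an interval $[h,t)$ that is probed.

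**Step 1: the signals are estimated to within $\eta$.** All proper subintervals of $[1,h)$ and of $[h+1,t)$ have already been processed. By Lemma A.2, $\mathsf N_1=\mathsf N_{[1,h)}$ and $\mathsf N_2=\mathsf N_{[h+1,t)}$ are $\kappa$-accurate. Write
$$F_a:=F_{h,t,a}=\sum_{i\in\mathcal S_h}p_i\,\alpha_h^i\otimes b^i,\qquad b^i(\tau')=q^\top M(\tau')\mathbb T_{h,a}e_i .$$
For $i\in\mathcal S_h$, the functions $\alpha^i_h$ and $b^i$ have norm at most one. Accuracy gives $\|\overline{\mathsf N}_1\alpha^i_h\|\le\kappa$ and $\|\overline{\mathsf N}_2b^i\|\le S\kappa$. Using (7),
$$\|F_a-\mathsf N_1\mathsf N_2F_a\|\le\|\overline{\mathsf N}_1F_a\|+N\|\overline{\mathsf N}_2F_a\|\le S\kappa+NS^2\kappa\le\eta/2 .$$
Thus $\|\hat F_a-F_a\|\le\eta$.

**Step 2: compression.** The signal depends on the variables in $J$ only through one $S\times S$ matrix, and it does so linearly. It therefore has rank at most $S^2$ across $J$ and its complement. This gives $\|\tilde F_{a,J}-F_a\|\le2\eta$. Since $\mathsf D_J$ fixes $\tilde F_{a,J}$,
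$$\|\overline{\mathsf D}_JF_a\|\le2(n_0+1)\eta\le4n_0\eta .$$

**Step 3: passing to the hidden dynamics.** The derivatives of (1) have rank at most $S$ across every cut. Apply Lemma A.1 twice, with $W=[h+1,t)$. First use the pair $(F_a,\partial_{q_j}F_a)$ and the family $\mathsf D$. Then use the pair $(\partial_{q_j}F_a,\partial_{p_i}\partial_{q_j}F_a)$ and the family $\mathrm{Sp}\,\mathsf D$, whose sizes are at most $n_1$.

With $\mathsf G=(\mathrm{Sp}\,\mathrm{Sp}\,\mathsf D)_W$, we obtain
$$\|\overline{\mathsf G}\,\partial_{p_i}\partial_{q_j}F_a\|\le(4HSn_1\Lambda)(4HSn_0\Lambda)(4n_0\eta)=\rho\lambda .$$
The mixed derivative factors as
$$\partial_{p_i}\partial_{q_j}F_a=\alpha_h^i\otimes B_a^{ji},\qquad B_a^{ji}(\tau')=e_j^\top M(\tau')\mathbb T_{h,a}e_i .$$
For $i\in\mathcal S_h$, Condition 2.1 gives $\|\alpha^i_h\|\ge\rho$. In case (ii) this holds because $h=1$. Hence $\|\overline{\mathsf G}B^{ji}_a\|\le\lambda$ for every $a$.

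Finally, $M^{ji}_{h,t}((o,a),\tau')=\mathbb O_h(o|i)B_a^{ji}(\tau')$. Therefore
$$\|\overline{\mathsf G}M^{ji}_{h,t}\|=\sum_o\mathbb O_h(o|i)\max_a\|\overline{\mathsf G}B^{ji}_a\|\le\lambda ,$$
which completes the induction.

**Step 4: the output.** Each $U_h$ has the form $\sum_i\alpha^i_h\otimes w_i$, where $w_i$ is a function on step $h$ of norm at most one. The same is true of $P$, with $h=H$. By Lemma A.2, applying $\mathsf N_{[1,h)}$ changes such a function by at most $S\kappa\le\eta/2$.

It follows that $\|\hat U_h-U_h\|\le\eta$ and $\|\hat P-P\|\le\eta$. The value of every deterministic policy is thus estimated to within $H\eta\le\epsilon/2$. Some optimal policy is deterministic, so the output is $\epsilon$-optimal. ∎

## B Proofs for POMDPs with Generic Feedback

### B.1 A quantitative Flanders lemma

**Lemma B.1.** Fix a cut. Suppose $f_z=f_0+zf'$ has rank at most $S$ across it for all real $z$. There is a set $Z$ of at most $2S^3$ real numbers with the following property. If $z$ is at distance at least $d>0$ from $Z$, then $(f_z,f')$ satisfies (3) at this cut with $\Lambda=10S^4/d$.

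*Proof.* Write $f_z(x,y)=\langle x\otimes y,f_z\rangle$. Let $\mathcal P_k$ be the set of polynomials
$$w\mapsto\det[f_w(x_i,y_j)]_{i,j\le k},$$
where the $x_i$ and $y_j$ range over tests. This is a compact set of polynomials of degree at most $k$. We have $\mathcal P_0=\{1\}$ and $\mathcal P_{S+1}=\{0\}$.

**Step 1: all minors vary slowly.** For $1\le k\le S$, choose a basis of the span of $\mathcal P_k$ from $\mathcal P_k$ itself, maximizing the absolute determinant. By Cramer's rule this is a barycentric spanner [2]: every member of $\mathcal P_k$ is a combination of at most $k+1$ basis elements, with coefficients in $[-1,1]$.

Let $Z$ consist of the real parts of the roots of all these basis elements. Then $|Z|\le\sum_{k\le S}k(k+1)\le2S^3$.

Fix $z$ at distance at least $d$ from $Z$, and let $V_k=\max_{Q\in\mathcal P_k}|Q(z)|$. Every basis element satisfies $|Q'(z)|\le(k/d)|Q(z)|$. Consequently,
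$$|Q'(z)|\le(2S^2/d)\,V_k\qquad\text{for all }Q\in\mathcal P_k,\quad 0\le k\le S+1. \tag{8}$$

**Step 2: bordering a maximal minor.** Let $x,y$ be tests, and let $\nu>0$ satisfy $\|\langle x,f_z\rangle\|\le\nu$ and $\|\langle y,f_z\rangle\|\le\nu$. Choose $k\in\{0,\dots,S\}$ maximizing $V_k/\nu^k$, and choose tests $x_1,\dots,x_k,y_1,\dots,y_k$ attaining $V_k$. With $V_{-1}=0$, we have
$$V_k>0,\qquad V_{k+1}\le\nu V_k,\qquad \nu V_{k-1}\le V_k .$$

Put $x_{k+1}=x$, $y_{k+1}=y$ and $X(w)=[f_w(x_i,y_j)]_{i,j\le k+1}$. Let $E$ be the constant matrix that agrees with $X(z)$ on the last row and column and is zero elsewhere. Its entries have absolute value at most $\nu$.

The last row and column of $X(w)-E$ vanish at $w=z$. Therefore
$$\Big|\frac{\mathrm d}{\mathrm dw}\det(X(w)-E)\Big|_{w=z}\Big|=V_k\,|f'(x,y)| .$$

Now expand $\det(X(w)-E)$ as a signed sum of minors of $E$ times complementary minors of $X(w)$. The matrix $E$ has at most $2k+1$ nonzero entries. It has at most $k^2$ nonzero minors of order two, each of absolute value at most $\nu^2$, and no nonzero minors of higher order. By (8),
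$$V_k|f'(x,y)|\le\frac{2S^2}{d}\big(V_{k+1}+(2k+1)\nu V_k+k^2\nu^2V_{k-1}\big)\le\frac{10S^4}{d}\,\nu V_k .$$
Divide by $V_k$, and let $\nu$ decrease to $\max\{\|\langle x,f_z\rangle\|,\|\langle y,f_z\rangle\|\}$. ∎

### B.2 Proof of Lemma 4.1

Each pair in Condition 3.1 has the form $(f_0+zf',f')$, where $z=q_j$ or $z=p_i$. By (1), the function $f_0+zf'$ factors through $\mathbb R^S$ at every cut, for every real $z$.

We check that $f_0$ and $f'$ are determined by the variables conditioned on in the definition of generic feedback.

- In the reward model, the matrices in (1) do not involve $r$. The vectors $p$ and $q$ consist of different entries of $r$, because $a^+\ne a$.
- In the sensor model, formula (1) involves $\mathbb O_h$ only through $p$, and $\mathbb O_t$ only through $q$.

So, conditionally on these variables, the set $Z$ of Lemma B.1 is fixed and $z$ has density at most $\phi$. For one pair and one cut, (3) fails with probability at most
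$$2S^3\cdot2\phi\cdot\frac{10S^4}{\Lambda}=\frac{40S^7\phi}{\Lambda}.$$
There are at most $H^2A$ signals, $2S^2$ pairs per signal and $H$ cuts. A union bound gives failure probability at most $\beta$. ∎

### B.3 Proof of Proposition 4.3

The POMDP has $n$ lanes and an absorbing sink, and all its transitions are deterministic. It runs in three phases.

1. The first $\log_2n$ actions select a lane.
2. During the next $n$ steps, the action prescribed by a password keeps the lane. The other action leads to the sink.
3. During the last $\log_2n$ steps, each lane stays in place and emits its index in binary.

All other emissions are uniform. The family is indexed by the password.

Consider the core action sequences at the start of the second phase, and put $m=\lfloor c\log_2n\rfloor+1$. Choose a password whose first $m$ actions are not a prefix of any of these sequences. Under each sequence, only the first $m$ observations can depend on the lane.

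After perturbation, lane $i$ emits $1$ at the $k$-th of these steps with probability $1/2+u_k(i)$, where $|u_k(i)|\le1/n$. Let $j$ be the largest integer with $(m+1)^j<n$. By counting dimensions, there is $x\in\mathbb R^n$ with $\|x\|_1=1$ that is orthogonal to the entrywise product $\prod_{k\in I}u_k$ for every $I\subseteq\{1,\dots,m\}$ with $|I|\le j$.

Expand the product laws of the lanes. Under each core action sequence, the signed law of the observations starting from $x$ has $\ell_1$-norm at most
$$\sum_{k>j}(2m/n)^k\le2(2m/n)^{j+1}.$$
Under the password, its norm is at least $1/2$. This is because each lane emits its own index except with probability $(\log_2n)/n$.

Each lane is reached with certainty after some history. We may therefore apply (4) to the combination, with weights $x_i$, of the lanes' vectors of conditional core test probabilities. This gives
$$1/2\le\gamma^{-1}\cdot2n^c(2m/n)^{j+1}.$$
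Since $j=\Theta(\log n/\log\log n)$, the claim follows. ∎

## C Proofs for Beyond Reachability

We use the following form of Warren's theorem [24, 10]. If $n\ge\ell\ge1$, then $n$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(8edn/\ell)^\ell$ sign vectors in $\{-,0,+\}^n$.

### C.1 Sparsity amplification

**Lemma C.1.** Let $O\ge3$, $1\le k\le S$ and $k^+=\min\{S,\lfloor3(O-1)k/4\rfloor+1\}$. Let $Y(v)=\|Bv\|_2$ with $B\in\mathbb R^{S\times S}$. Let $Z$ be a seminorm with $Z\le\Gamma Y$ on $k$-sparse vectors. Fix matrices $T_1,\dots,T_A\in\mathbb R^{S\times S}$.

Let $\mathbb O$ be a $\sigma$-perturbed sensor for one step, and put $D_o=\mathrm{diag}(\mathbb O(o|\cdot))$. Except with probability $\beta'$, every $x=T_av$ with $v$ a $k^+$-sparse vector satisfies
$$\max_oZ(D_ox)\le L\,\Gamma\max_oY(D_ox),\qquad L=(SAO/\sigma\beta')^{\mathcal O(1)}.$$

*Proof.* Let $\Delta\in[0,1]^{S\times O}$ have rows $\mathbb O(\cdot|i)$. Put $B_x=B\,\mathrm{diag}(x)$ and $\nu=\max_oY(D_ox)$. All entries of $B_x\Delta$ have absolute value at most $\nu$. Let $V_j$ be the largest absolute value of a minor of order $j$ of $B_x$, with $V_0=1$. Set
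$$\zeta=\big\lceil400S^6OA/(\sigma\beta')\big\rceil^{-4}.$$

**Step 1: a uniform small-ball bound.** When $V_k>0$, take rows $R$ and columns $I$ attaining $V_k$, and define
$$C_x=B_x[R,I]^{-1}B_x[R,:].$$
By Cramer's rule, its entries lie in $[-1,1]$. Its columns in $I$ form the identity. We claim that, except with probability $\beta'$, every such $C_x\Delta$ has an entry of absolute value greater than $\zeta$.

Round the entries of $C_x$ down to multiples of $\zeta/S$, and call the result $\tilde C$. Rounding preserves the identity block. If the claim fails for $x$, then all entries of $\tilde C\Delta$ have absolute value at most $2\zeta$.

For a fixed $\tilde C$, condition on the rows of $\Delta$ outside $I$. Each of the $k$ remaining rows must then lie in a given cube of side $4\zeta$. The first $O-1$ coordinates of a row have density at most $(O/\sigma)^{O-1}$. With $n=(O-1)k\ge2$, this event has probability at most $(4O\zeta/\sigma)^n$.

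We now count the possible matrices $\tilde C$. Since $C_x$ is unchanged when $x$ is scaled, we may set one coordinate of $v$ to $1$. There are at most $AS^{k^++1+2k}\le AS^{3n}$ choices of $a$, of a $k^+$-set containing the support of $v$, of this coordinate, and of $(R,I)$.

Given these choices, the entries of $C_x$ are ratios of polynomials of degree at most $S$, with a common denominator. They involve $k^+-1\le3n/4$ variables. Comparing each entry with each grid point shows that $\tilde C$ is determined by the signs of at most $4S^3/\zeta$ polynomials of degree at most $S$. By Warren's theorem, there are at most $(100S^4/\zeta)^{3n/4}$ possibilities.

The claim therefore fails with probability at most
$$A\big(400S^6O\zeta^{1/4}/\sigma\big)^n\le\beta'.$$

The entries of $B_x[R,I]^{-1}$ have absolute value at most $V_{k-1}/V_k$. So the claim implies
$$V_k\le(S\nu/\zeta)\,V_{k-1}. \tag{9}$$
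This inequality also holds when $V_k=0$.

**Step 2: a sparse decomposition.** Let $k'$ be the largest integer below $k$ with $V_{k'}>0$. Take a minor attaining $V_{k'}$, with rows $R'$ and columns $I'$. For $j\notin I'$, choose
$$v_j=x_je_j-\sum_{i\in I'}c_{ij}x_ie_i$$
so that $Bv_j$ vanishes on $R'$. Up to sign, every other entry of $Bv_j$ is a minor of order $k'+1$ divided by $V_{k'}$. If $k'<k-1$ these minors vanish, and otherwise (9) bounds them. Hence $Y(v_j)\le S^2\nu/\zeta$.

Write $D_ox=v_0+\sum_{j\notin I'}\mathbb O(o|j)v_j$, where $v_0$ is supported on $I'$. All the vectors $v_0,v_j$ are $k$-sparse, and $Y(v_0)\le\nu+\sum_jY(v_j)$. Therefore
$$Z(D_ox)\le\Gamma\Big(\nu+2\sum_{j\notin I'}Y(v_j)\Big)\le3S^3\Gamma\nu/\zeta .\qquad∎$$

### C.2 Proof of Theorem 5.1

**Step 1: observations control what survives.** Fix $h$ with $h+m\le H+1$. For $h\le t\le h+m$, define
$$Y_t(x)^2=\sum_\tau(\mathbf 1^\top M(\tau)x)^2,\qquad Z_t(x)^2=\sum_\tau\|M(\tau)x\|_2^2,$$
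where $\tau$ ranges over sequences on $[t,h+m)$. Put $k_{h+m}=1$ and $k_t=k_{t+1}^+$. The choice of $m$ gives $k_h=S$.

We show by backward induction that
$$Z_t(x)\le(\sqrt O\,L)^{h+m-t}\,Y_t(x). \tag{10}$$
For $t>h$, this is claimed for $x=\mathbb T_{t-1,a}v$ with $v$ a $k_t$-sparse vector. For $t=h$, it is claimed for all $x$.

At $t=h+m$, the vector $x$ is a multiple of a probability vector. So $\|x\|_2\le|\mathbf 1^\top x|$, which is (10).

For the inductive step, condition on the sensors after step $t$. Apply Lemma C.1 with $\beta'=\beta/H^2$ to the seminorms
$$Y(v)^2=\sum_aY_{t+1}(\mathbb T_{t,a}v)^2,\qquad Z(v)^2=\sum_aZ_{t+1}(\mathbb T_{t,a}v)^2 .$$
These do not depend on $\mathbb O_t$, and $Y$ has the form $\|Bv\|_2$. In the lemma take $T_a=\mathbb T_{t-1,a}$ if $t>h$, and $T_a=I$ if $t=h$. Since $Y_t(x)^2=\sum_oY(D_ox)^2$, and likewise for $Z_t$, inequality (10) follows. A union bound covers all $h$ and $t$.

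Let $G_h$ be the matrix with rows $\mathbf 1^\top M(\tau)$, where $\tau$ ranges over sequences on $[h,\min\{h+m,H+1\})$. For every policy $\pi$, and for futures $\omega$ of any fixed length starting at step $h$, we claim
$$\sum_\omega\pi(\omega)|\mathbf 1^\top M(\omega)x|\le\Gamma\|G_hx\|_1,\qquad\Gamma=\sqrt{S(AO)^m}\,(\sqrt O\,L)^m. \tag{11}$$
Futures of length at most $m$ are marginals of the core tests, so (11) is immediate for them. For longer futures, the left side is at most $\sum_\tau\|M(\tau)x\|_1$. The Cauchy–Schwarz inequality and (10) then give (11).

**Step 2: the PSR representation.** By Auerbach's lemma, there is a projection $\Pi_h$ onto the range of $G_h$ with $\ell_1$ operator norm at most $S$. Put $G_h^-=G_h^\dagger\Pi_h$, where $\dagger$ is the Moore–Penrose inverse. Then $G_hG_h^-=\Pi_h$. Define
$$\psi_0=G_1\mu,\qquad\mathbf M_h(o,a)=G_{h+1}M_h(o,a)G_h^-,\qquad\varphi_H(o,a)^\top=\mathbf 1^\top M_H(o,a)G_H^- .$$

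The range of $I-G_h^-G_h$ lies in $\ker G_h$. By (11), every row $\mathbf 1^\top M(\omega)$ starting at step $h$ vanishes on this kernel. Hence
$$\mathbf 1^\top M(\omega)\,G_h^-G_h=\mathbf 1^\top M(\omega),$$
and products of the operators telescope.

It follows that these operators form a PSR for the POMDP. Its rank is at most $S$, because the system has $S$ states. Both kinds of weight vector in (4) equal $\mathbf 1^\top M(\omega)G_{h+1}^-$. By (11), the left side of (4) is at most
$$\Gamma\|\Pi_{h+1}x\|_1\le S\Gamma\|x\|_1.$$
Thus $\gamma^{-1}=S\Gamma$ is admissible. The sample complexity follows from (5) with $Q\le A^m$. ∎
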